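# When Can Payments Replace the Non-Collusion Assumption? A Characterization for a Single Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-server private information retrieval (PIR) and secret sharing lose their privacy when the servers pool their views. Gong, Henry, Psomas and Kate proposed paying servers to report such collusion. However, colluders can run a secure computation that outputs only a guess of the secret, and a server holding such a guess looks like a server that was well informed to begin with.

We determine when payments can tell the two apart. Our setting is one execution of a perfectly 1-private protocol, with an honest client, private reports and private payments. Servers are risk-neutral, and each can gain at most $V$ by acting on the secret before a deadline. They may have arbitrary prior knowledge, a trusted mediator, and binding side contracts of any size.

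We prove that collusion can be made unprofitable, without rewarding false accusations, if and only if a conditional Doeblin coefficient $\varepsilon$ of the protocol is positive. In that case a stake of $58V$ per server suffices against exact equilibria, however small $\varepsilon$ is. If the colluders' profit must also be at most $K$ times their total incentive to deviate, the optimal stake is $\Theta(V/(K\varepsilon))$, for $\varepsilon\le 1/2$ and $1\le K\le 1/\varepsilon$. Every protocol in this setting can be given a positive coefficient at the price of an arbitrarily small failure probability. For perfectly correct one-round two-server PIR, we obtain a trade-off between stake and communication that is tight up to constants and an additive subpolynomial term.

## 1. Introduction

Many efficient privacy protocols distribute a secret among servers and assume that the servers do not compare notes. Multi-server PIR [6] is the standard example: each query hides the requested index, while the queries together reveal it. The client cannot check the assumption, because collusion changes nothing that the client sees.

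Gong, Henry, Psomas and Kate [11] proposed replacing this assumption with rationality. In their mechanism, a colluder who reports evidence is rewarded and its partners are penalized. Their threat model is demanding. Servers may collude through any secure computation, and may know anything about the secret in advance. To separate collusion from prior knowledge, the client mixes its query with random *companion queries*.

Their equilibrium analysis starts once collusion has produced reportable evidence, but colluders can choose a computation that produces almost none. Suppose the servers know that the index is $a$ or $b$. They securely compute which of the two occurs among the client's queries, and output nothing else. Except with small probability, the result is exactly what a fully informed server already knows. A reward for reporting it is therefore also a reward for false accusations.

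Secret sharing with snitching [3], [9] deals with secure computation by assuming that certain tasks cannot be performed inside it. We ask what is possible when the colluders can compute anything: *for which protocols can payments deter collusion without rewarding prior knowledge?*

**A guessing game with blanks.** We modify the bit guessing game of [11]. A host picks a uniform bit $X$. With probability $1/2$ she secret-shares $X$ between two players, and otherwise she shares a blank. A player may name a bit. A wrong guess pays nothing. A right guess wins one dollar if the shares were real, and *loses* one dollar if they were blank.

A player who knew $X$ all along expects zero. Now suppose that a player obtains its guess from some computation on the shares, and is right with probability $1/2+\gamma$. On blank shares it is right half the time, so its whole advantage comes from real shares, and it expects exactly $\gamma$ dollars. No computation can give it the advantage without also giving it a profitable report.

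We show that a blank, or *placebo*, of this kind is both sufficient and necessary for deterrence.

### 1.1. Contributions

All results concern a single execution of a perfectly 1-private protocol, in the model of Section 2. The client and the referee are honest. Reports and payments are private and cannot be proved to others. Servers are risk-neutral, and each gains at most $V$ through its own action before a deadline.

We associate with each protocol its *overlap* $\varepsilon$. Informally, it is the probability that a coalition holds a placebo, conditioned on the view of any one member.

**A characterization.** If $\varepsilon=0$, every mechanism that does not reward false accusations admits a profitable collusive equilibrium (Theorem 2). If $\varepsilon>0$, there is such a mechanism, with stake at most $58V$, under which no collusive equilibrium is profitable. Every equilibrium that leaks information to a server then loses money (Theorem 1). This holds against arbitrary prior knowledge, mediators and side contracts.

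**The optimal stake.** A guarantee for exact equilibria may rest on tiny incentives. We therefore call a mechanism *$K$-deterrent* if the colluders' profit never exceeds $K$ times their total incentive to deviate. For every protocol with $0<\varepsilon\le1/2$ and every integer $1\le K\le1/\varepsilon$, the optimal stake lies between $V/(8K\varepsilon)$ and $58V/(K\varepsilon)$ (Corollary 1).

**Consequences for protocols.** Companion queries as used in [11] have overlap zero. An arbitrarily small failure probability gives any protocol positive overlap, even when all servers may collude. Spare servers give two-server PIR positive overlap with no failures and no extra queries, provided that the queried pair is hidden and some server stays out of the coalition. With exactly two servers, perfect correctness and stake $D\ge112V$, the optimal expected communication of one-round PIR on $N$ bits is $\Theta(NV/(KD))$, up to an additive $N^{o(1)}$ (Section 5).

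## 2. Preliminaries and overview

### 2.1. Definitions

**Protocols.** A client holds a secret $X$ from a set $\mathcal X$ of size $N\ge2$. A protocol gives $\ell\ge2$ servers the views $Y=(Y_1,\dots,Y_\ell)$, drawn from a law $W(\cdot\mid X)$ on a finite set. For $T\subseteq[\ell]$, write $W_T(\cdot\mid x)$ for the law of $Y_T$.

We assume *perfect 1-privacy*: the law $W_i$ of each $Y_i$ does not depend on $x$. Views of probability zero are discarded. The views may be PIR queries, secret shares, or transcripts of a correctly executed computation whose output goes to the client.

Fix a bound $t\in\{2,\dots,\ell\}$ on the number of colluding servers. The choice $t=\ell$ imposes no restriction.

**Definition 1 (Overlap).** For $i\in T$ and a view $y_i$, let
$$\varepsilon(i,T,y_i)=\frac1{W_i(y_i)}\sum_{y_T\text{ extending }y_i}\ \min_{x\in\mathcal X}W_T(y_T\mid x).$$
The *overlap* $\varepsilon$ is the minimum of this quantity over all $T$ with $2\le|T|\le t$, all $i\in T$ and all $y_i$.

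The quantity $\varepsilon(i,T,y_i)$ is the Doeblin coefficient [17] of the channel from $X$ to $Y_T$, conditioned on $Y_i=y_i$. When $\varepsilon>0$, define the *placebo law*
$$\nu_{i,T}(y_T)=\frac{\min_xW_T(y_T\mid x)}{\varepsilon(i,T,y_i)}.$$
It satisfies
$$\varepsilon\,\nu_{i,T}(y_T)\le W_T(y_T\mid x)\ \text{ for all }x,\qquad\sum_{y_T\text{ extending }y_i}\nu_{i,T}(y_T)=W_i(y_i).\tag{1}$$

**Mechanisms.** Every server, and any outsider, may privately send a report to a referee. One possible report is *silence*. From $(X,Y)$ and the reports, the referee samples a public signal and a private receipt for each server. The receipt of server $i$ includes a payment $p_i\in[-D,D]$, net of any fixed service fee. We call $D$ the *stake*. Outsiders receive no payment.

**Definition 2 (Soundness).** A mechanism is *sound* if the following holds for all $i,x,y_i$. When everyone else is silent, silence maximizes $\mathbb E[p_i\mid X=x,Y_i=y_i]$ among the reports of server $i$.

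Thus even a server that knows the secret gains nothing from a false accusation.

### 2.2. Threat model

A *cartel* $C$ consists of a set $T$ of servers, with $2\le|T|\le t$, and finitely many outsiders. Parties not in $C$ are silent.

Each member $i$ has private knowledge $\theta_i$. The joint law of $X$ and $\theta=(\theta_i)_{i\in C}$ is arbitrary with finite support, and $Y$ is independent of $\theta$ given $X$. Each server $i\in T$ chooses an action $a_i$ from a finite set and earns $u_i(X,\theta_i,a_i)\in[0,V]$. Outsiders act only as financial counterparties, such as insurers. For them we put $u_i=p_i=0$.

**Order of events.** The cartel has a trusted mediator, which runs any program fixed in advance.

1. *Query.* Each member $i$ sees $\theta_i$, and a server also sees $Y_i$. The mediator receives the true $\theta$ and $Y_T$.
2. *Collusion.* The members and the mediator exchange private messages.
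3. *Action.* Each member privately chooses its report, and each server in $T$ chooses its action.
4. *Settlement.* The deadline passes. The referee issues the public signal and the receipts.
5. *Side payments.* The mediator learns $X$, $Y$, the actions and the public signal. After further messages, it enforces transfers $s_i$ with $\sum_{i\in C}s_i\le0$.

Member $i$ has payoff $U_i=u_i+p_i+s_i$. Conversations consist of finitely many finite strings. Transfers are bounded by a constant that the cartel may choose as large as it likes.

The mediator models secure computation with verified inputs, as in [11], together with a smart contract that can move or burn deposits. It cannot observe or block a report, and it cannot observe a receipt. It may ask about both, and members may lie.

A *collusion game* is any choice of cartel, knowledge, utilities and mediator.

**Solution concept.** No protocol can stop servers from sharing what they already know. The benchmark for server $i$ is therefore
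$$u_i^0=\mathbb E\Big[\max_a\mathbb E[u_i(X,\theta_i,a)\mid\theta]\Big],$$
plus its expected payment $p_i^0$ when everyone is silent. For a strategy profile $\sigma$, define the *surplus* and the *regret*
$$\mathsf{Sur}=\sum_{i\in C}\mathbb EU_i-\sum_{i\in T}(u_i^0+p_i^0),\qquad
\mathsf{Reg}=\sum_{i\in C}\Big(\sup_{\sigma_i'}\mathbb EU_i(\sigma_i',\sigma_{-i})-\mathbb EU_i(\sigma)\Big).$$
Nash equilibria are the profiles with $\mathsf{Reg}=0$.

**Definition 3 (Deterrence).** A mechanism is *deterrent* if $\mathsf{Sur}\le0$ in every Nash equilibrium of every collusion game. It is *$K$-deterrent* if $\mathsf{Sur}\le K\cdot\mathsf{Reg}$ for every profile of every collusion game.

Under a sound mechanism, the cartel attains zero surplus in equilibrium by sharing $\theta$, ignoring the protocol views and staying silent. With suitable fixed transfers, every member strictly prefers this to any given outcome of negative surplus.

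We also measure information directly. Let $Z_i$ be everything server $i$ has seen and chosen by the end of step 3. Define
$$\mathsf{Leak}_i=\inf_{\mathsf{Sim}}d_{\mathrm{TV}}\big((X,Z_i),\,(X,\mathsf{Sim}(\theta))\big),$$
where $\mathsf{Sim}$ ranges over randomized maps.

### 2.3. Solution overview

Suppose $\varepsilon>0$, and fix an integer $K\ge1$. The mechanism $\mathcal M_K$ uses a reward, an escalation bonus and a penalty,
$$\lambda_r=2V/K,\qquad\lambda_e=32V,\qquad\lambda_p=\lambda_e+16V,$$
and the function $\psi(w,h)=\frac w{2K}-\mathbf 1[h<w]$.

> **Mechanism $\mathcal M_K$**
>
> **Reports.** Each party submits an integer number $n_i\ge0$ of *tickets*. Silence is $n_i=0$. A server with $n_i\ge1$ may attach one *claim* $(T',S)$, where $i\in T'\subseteq[\ell]$, $2\le|T'|\le t$ and $S\subseteq\mathcal X$.
>
> **Claims.** For each claim, the referee independently draws a flag $F_i\in\{0,1\}$ with
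> $$\Pr[F_i=1\mid X,Y]=\begin{cases}\varepsilon\,\nu_{i,T'}(Y_{T'})/W_{T'}(Y_{T'}\mid X)&\text{if }X\in S,\\ \varepsilon&\text{otherwise.}\end{cases}$$
> It sets $b_i=\lambda_r(1-F_i/\varepsilon)$. Without a claim, $b_i=0$.
>
> **Alarm.** The referee secretly and independently draws $G$ uniformly from $[0,2K]$. It publishes $A=\min(K,\,G+\sum_jn_j)$.
>
> **Receipts.** Let $n_{-i}=\sum_{j\ne i}n_j$ and $h_i=\min(K,\,G+n_{-i})$. Server $i$ receives $h_i$, $b_i$ and the payment
> $$p_i=b_i+\lambda_e\,\psi\big(\min(K,n_i/2),\,h_i\big)-\lambda_p\,\psi(K,h_i).$$

The flag probabilities lie in $[0,1]$ by (1).

**Intuition for the incentives.** A claim is the bet from the guessing game. It says: "if the secret lies in $S$, then $T'$ does not hold a placebo." It is a fair bet for any server that has not colluded, while any leak makes some claim profitable.

The alarm protects the reporter. To everyone else, one extra ticket looks like noise that is larger by one. A contract that punishes reports must therefore also burn money when nobody reports.

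The escalation bonus lets the stake stay bounded as $\varepsilon\to0$. A fair bet with a bounded fine has a reward of order $\varepsilon$, too small to deter anything directly. Once one server has filed a ticket, however, the others profit from overtaking it, until the full penalty is reached.

**Organization.** Section 3 analyzes $\mathcal M_K$, and Section 4 proves the converse. Section 5 gives applications and discusses the assumptions.

## 3. Collusion deterrence

**Theorem 1.** *Let a perfectly 1-private protocol have overlap $\varepsilon>0$, and let $K\ge1$ be an integer. Then $\mathcal M_K$ is sound, has $p_i^0=0$, and has stake at most $56V+2V/(K\varepsilon)$. Every profile of every collusion game satisfies*
$$\mathsf{Sur}+V\sum_{i\in T}\mathsf{Leak}_i\ \le\ K\cdot\mathsf{Reg}.\tag{2}$$
*For $K=1$, the same conclusions hold with $\lambda_e=0$, and the stake is then at most $8V+2V/\varepsilon$.*

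### 3.1. Stake and false accusations

We have $|b_i|\le\lambda_r/\varepsilon$, $|\psi(w,h)|\le1$ for $0\le w\le K$, and $|\psi(K,h)|=1/2$. This gives both bounds on the stake.

Fix the reports. For $0\le w\le K$,
$$\Pr[h_i<w]=\frac{\max(0,\,w-n_{-i})}{2K},\qquad\text{so}\qquad\mathbb E\,\psi(w,h_i)=\frac{\min(w,n_{-i})}{2K}.$$
Put $m_i=\min(K,n_{-i})$. Averaging over $G$ gives
$$\mathbb E_G[p_i]=b_i+\frac{\lambda_e\min(n_i/2,\,m_i)-\lambda_pm_i}{2K}.\tag{3}$$

For any claim $(T',S)$ and any $x\in S$, equation (1) gives
$$\Pr[F_i=1\mid X=x,Y_i=y_i]=\sum_{y_{T'}\text{ extending }y_i}\frac{\varepsilon\,\nu_{i,T'}(y_{T'})}{W_i(y_i)}=\varepsilon.$$
For $x\notin S$ this probability is $\varepsilon$ by definition. Hence $\mathbb E[b_i\mid x,y_i]=0$.

When the others are silent, $m_i=0$, so by (3) every report has conditional expected payment zero. This proves soundness and $p_i^0=0$. The computation also shows that settlement tells a server acting alone nothing about $X$.

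### 3.2. Every leak yields a profitable claim

Fix a collusion game, a profile $\sigma$ and a server $i\in T$. Let $P_i$ be the law of $(X,Z_i)$.

In the *placebo run*, draw $(X,\theta)$ as usual, draw $Y_T\sim\nu_{i,T}$ independently, and play steps 1–3 according to $\sigma$. Let $Q_i$ be the law of $(X,Z_i)$ in this run. Define
$$\Delta_i=d_{\mathrm{TV}}(P_i,Q_i),\qquad S_i(z)=\{x:P_i(x,z)>Q_i(x,z)\}.$$
In the real run, let $b_i^*$ be the amount that the claim $(T,S_i(Z_i))$ would pay, using a freshly drawn flag.

**Lemma 1.** *We have $\mathsf{Leak}_i\le\Delta_i$, $\ \mathbb Eu_i\le u_i^0+V\Delta_i$, and $\mathbb Eb_i^*=\lambda_r\Delta_i$.*

*Proof.* Given $(X,\theta,Y)$, the law of $Z_i$ depends only on $(\theta,Y_T)$. The placebo run therefore generates $Z_i$ from $\theta$ alone, which proves the first statement.

It also follows that $a_i$ is independent of $X$ given $\theta$ in that run, so $\mathbb E_{Q_i}u_i\le u_i^0$. The utility is a function of $(X,Z_i)$ with values in $[0,V]$, which proves the second statement.

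Let $B=\{(x,z):x\in S_i(z)\}$. By the definition of the flag,
$$\mathbb Eb_i^*=\lambda_r\,\mathbb E\left[\mathbf 1_B(X,Z_i)\left(1-\frac{\nu_{i,T}(Y_T)}{W_T(Y_T\mid X)}\right)\right].$$
By (1), the support of $\nu_{i,T}$ is contained in that of every $W_T(\cdot\mid x)$. The fraction is thus the density of the placebo run with respect to the real run. The right side equals $\lambda_r(P_i(B)-Q_i(B))=\lambda_r\Delta_i$. ∎

### 3.3. The cost of enforcing silence

For $i\in T$, define
$$d_i=\min\Big(\frac{n_i+1}2,\,m_i\Big)-\min\Big(\frac{n_i}2,\,m_i\Big)\ge0,\qquad
\Gamma_i=\mathbb E\big[b_i^*\,\mathbf 1[n_i=0]\big]+\frac{\lambda_e}{2K}\,\mathbb Ed_i,$$
with expectations under $\sigma$. As the next proof shows, $\Gamma_i$ is what the referee would pay server $i$ for one more ticket.

**Lemma 2.** $\displaystyle\ \mathbb E\sum_{i\in C}s_i\le K\cdot\mathsf{Reg}-K\sum_{i\in T}\Gamma_i$.

*Proof.* For $g\ge0$, let $\tau_i(g)$ be the expected transfer to $i$ when $\sigma$ is played and the noise is fixed to $g$. Put $\tau=\sum_{i\in C}\tau_i$. Then $\tau\le0$. Moreover, $\tau(g)=\tau(K)$ for $g\ge K$, because then $A$ and all $h_j$ equal $K$.

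Consider the following deviation by a member $i\in C$.

- It follows $\sigma_i$ to choose its messages, its action and an intended report with $n_i$ tickets.
- It submits $n_i+1$ tickets and keeps any intended claim. If it is a server and $n_i=0$, it attaches $(T,S_i(Z_i))$, where $Z_i$ records the intended report.
- If it is a server, it fabricates a receipt after settlement. It replaces $h_i$ by $\min(K,h_i+1)$, omits the result of any newly attached claim, and recomputes the payment from the intended report.
- It continues with $\sigma_i$, as if it had sent the intended report and received the fabricated receipt.

Couple this run, at noise $g$, with the run of $\sigma$ at noise $g+1$. Use the same $(X,\theta,Y)$, the same coins, and the same flags for all intended claims. The public signals agree, and so do the receipts of all servers other than $i$. Since
$$\min(K,h_i+1)=\min(K,\,g+1+n_{-i}),$$
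the fabricated receipt equals the true receipt of $i$ in the second run. Step 5 is therefore identical in the two runs, and the deviator's expected transfer is $\mathbb E\tau_i(G+1)$.

The deviation leaves $u_i$ and $m_i$ unchanged. By (3), it changes a server's expected payment by $\Gamma_i$. Summing the gains from these unilateral deviations over all members, outsiders included, gives
$$\mathsf{Reg}\ge\sum_{i\in T}\Gamma_i+\mathbb E\tau(G+1)-\mathbb E\tau(G).$$
Since $\tau\le0$ and $\Pr[G\ge K]=1/2$, we have $\mathbb E\tau(G)\le\tau(K)/2$. Hence
$$\mathbb E\tau(G+1)-\mathbb E\tau(G)=\frac1{2K}\left(\int_{2K}^{2K+1}\tau-\int_0^1\tau\right)\ge\frac{\tau(K)}{2K}\ge\frac{\mathbb E\tau(G)}K.$$
As $\mathbb E\tau(G)=\mathbb E\sum_is_i$, the lemma follows. ∎

### 3.4. Escalation

*Proof of Theorem 1.* It remains to prove (2). Since $b_i^*\le\lambda_r$ and $K\lambda_r=2V$, Lemma 1 gives
$$K\Gamma_i\ge2V\Delta_i-2V\Pr[n_i>0]+\frac{\lambda_e}2\,\mathbb Ed_i.$$
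Since $b_i\le2V\,\mathbf 1[n_i>0]$ and $\lambda_p-\lambda_e=16V$, equation (3) gives
$$\mathbb Ep_i\le2V\Pr[n_i>0]-\frac{8V}K\,\mathbb Em_i.$$
Combine these two bounds with Lemma 2 and with $\mathbb Eu_i\le u_i^0+V\Delta_i$. We obtain
$$\mathsf{Sur}+V\sum_{i\in T}\Delta_i\le K\cdot\mathsf{Reg}+\mathbb E\sum_{i\in T}\phi_i,\qquad
\phi_i=4V\,\mathbf 1[n_i>0]-\frac{8Vm_i}K-\frac{\lambda_e}2d_i.$$

We show that $\sum_{i\in T}\phi_i\le0$ for every vector of tickets. This is immediate if no server in $T$ files a ticket. Otherwise, choose $j\in T$ with the most tickets, so $n_j\ge1$ and $\phi_j\le4V$. Each $i\in T\setminus\{j\}$ falls into one of two cases.

- If $n_{-i}\ge K$, then $m_i=K$ and $\phi_i\le4V-8V=-4V$.
- If $n_{-i}<K$, then $m_i=n_{-i}\ge n_j\ge(n_i+1)/2$. Thus $d_i=1/2$ and $\phi_i\le4V-\lambda_e/4=-4V$.

Since $|T|\ge2$, the sum is at most zero. For $K=1$ the second case cannot occur, so $\lambda_e=0$ suffices. Finally, $\mathsf{Leak}_i\le\Delta_i$ gives (2). ∎

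## 4. Necessity of placebos

When the overlap is zero, some coalition can rule out at least one value of the secret whenever a certain member has a certain view. Announcing that value could create evidence, since it depends on the client's randomness. The attack below instead combines it with a second server's private knowledge, so that the output can be simulated from the secret and the recipient's own view.

**Theorem 2.** *Let a perfectly 1-private protocol have overlap $\varepsilon<1$, and let a mechanism for it be sound with stake $D$. There are a number $\rho>0$, a collusion game without outsiders or side payments, and a profile in which everyone is silent, such that*
$$\mathsf{Sur}\ge\frac{\rho V(1-\varepsilon)}{2(N-1)},\qquad\mathsf{Reg}\le\frac{2\rho D\varepsilon}N.$$
*In particular, if $\varepsilon=0$, the mechanism is not deterrent. If it is $K$-deterrent, then*
$$4KD\varepsilon\ge V(1-\varepsilon).\tag{4}$$

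*Proof.* Let $(i,T,y_i^*)$ attain the minimum in Definition 1, and put $\rho=W_i(y_i^*)$. For each $y_T$, fix a secret $e(y_T)$ that minimizes $W_T(y_T\mid x)$ over $x$.

*The game.* Let $X$ be uniform, and let $X'$ be uniform on $\mathcal X\setminus\{X\}$, independently of $Y$ given $X$. One server $j\in T\setminus\{i\}$ knows the unordered pair $\theta_j=\{X,X'\}$. Nobody else has prior knowledge.

Server $i$ may guess the secret or pass. It earns $V$ for a right guess, $0$ for a wrong guess and $V/2$ for passing. All other utilities are zero. Given $\theta_j$, the secret is uniform on the pair, so $u_i^0=V/2$.

The mediator sends a single message $M$, to server $i$. If $Y_i=y_i^*$ and $e(Y_T)\in\theta_j$, then $M$ is the other element of $\theta_j$. Otherwise $M=\mathsf{pass}$. In our profile, server $i$ takes an optimal action given $(Y_i,M)$, everyone is silent, and all other messages are ignored.

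*Surplus.* The message is a wrong guess exactly on the event $\mathcal E=\{Y_i=y_i^*,\ e(Y_T)=X\}$. We have
$$\Pr[\mathcal E]=\frac1N\sum_{y_T\text{ extending }y_i^*}W_T\big(y_T\mid e(y_T)\big)=\frac{\rho\varepsilon}N.$$
The message is a right guess exactly when $Y_i=y_i^*$ and $X'=e(Y_T)$. This has probability $(\rho-\Pr[\mathcal E])/(N-1)$. An optimal action does at least as well as following $M$, so
$$\mathsf{Sur}\ge\frac V2\left(\frac{\rho(1-\varepsilon/N)}{N-1}-\frac{\rho\varepsilon}N\right)=\frac{\rho V(1-\varepsilon)}{2(N-1)}.$$

*Regret.* By soundness, a server $k$ cannot gain from a report that is independent of $Y$ given $(X,Y_k)$. Every report available to a server $k\ne i$ has this property, so those servers have no regret.

Server $i$ already acts optimally, and can gain only through its report. Define $\widetilde M=M$ outside $\mathcal E$. On $\mathcal E$, use fresh coins to set $\widetilde M=X$ with probability $1/(N-1)$, and $\widetilde M=\mathsf{pass}$ otherwise.

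Conditioned on any value of $(X,Y)$, the message $\widetilde M$ equals $X$ with probability $\mathbf 1[Y_i=y_i^*]/(N-1)$, and is $\mathsf{pass}$ otherwise. It is therefore independent of $Y$ given $(X,Y_i)$. By soundness, no reporting rule applied to $(Y_i,\widetilde M)$ beats silence.

Applying the same rule to $(Y_i,M)$ changes the expected payment by at most $2D\Pr[M\ne\widetilde M]\le2D\rho\varepsilon/N$. This bounds the regret.

If $\varepsilon=0$, the profile is a Nash equilibrium with positive surplus. Inequality (4) follows by substituting both bounds into $\mathsf{Sur}\le K\cdot\mathsf{Reg}$. ∎

**Corollary 1.** *In the model of Section 2, a protocol has a sound deterrent mechanism if and only if $\varepsilon>0$, and then stake $58V$ suffices. If $0<\varepsilon\le1/2$ and $K$ is an integer with $1\le K\le1/\varepsilon$, the infimum $D^*$ of the stakes of sound $K$-deterrent mechanisms satisfies*
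$$\frac V{8K\varepsilon}\le D^*\le\frac{58V}{K\varepsilon}.$$

*Proof.* For the first statement, use Theorem 2, and Theorem 1 with $K=\lceil1/\varepsilon\rceil$. For the second, use (4) with $1-\varepsilon\ge1/2$, and Theorem 1 with $K\varepsilon\le1$. ∎

**Companion queries.** In [11], a publicly announced set of $k$ servers receives the real query and $\omega$ random companions. Suppose that the $k$ queries of each PIR instance determine its index, that $t\ge k$, and that $\omega+1<N$. Every joint view of these servers then excludes some index, so $\varepsilon=0$. No choice of payments is both sound and deterrent.

The profit can also be large. Take $\ell=k$ and $X$ uniform on $\{a,b\}$, and let one server earn $V$ for guessing $X$. The mediator tells it which of $a,b$ was queried, tossing a coin if both were. The message differs from $X$ with probability at most $\omega/(2N)$. The argument above, with $\widetilde M=X$, gives
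$$\mathsf{Sur}\ge\frac V2\Big(1-\frac\omega N\Big),\qquad\mathsf{Reg}\le\frac{D\omega}N.$$
These attacks lie outside the game solved in [11], where successful collusion yields reportable evidence.

## 5. Protocol design

### 5.1. Obtaining overlap

**Corollary 2 (Any protocol).** *Modify a perfectly 1-private protocol so that, with probability $\alpha>0$, the client secretly uses a fixed dummy input and does not retry. For $t=\ell$ and every integer $K\ge1$, the result has a sound $K$-deterrent mechanism with stake at most $56V+2V/(K\alpha)$.*

*Proof.* If $x_0$ is the dummy input, the new law is $(1-\alpha)W(\cdot\mid x)+\alpha W(\cdot\mid x_0)$. Its single-server marginals are unchanged, and it dominates $\alpha W(\cdot\mid x_0)$. Hence $\varepsilon\ge\alpha$. ∎

Spare servers supply placebos without any failures.

**Corollary 3 (Hidden pair).** *Run a perfectly 1-private two-server PIR on a secret, uniformly random ordered pair of $\ell$ servers, and give the others empty views. For $2\le t<\ell$, there is a sound 1-deterrent mechanism with stake at most $8V+2V(\ell-1)/(\ell-t)$. For $t\le\ell/2$, this is at most $12V$.*

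*Proof.* Fix $i\in T$ and condition on $Y_i=y_i$. The first queried server other than $i$ is uniform among the other $\ell-1$ servers. It lies outside $T$ with probability at least $(\ell-t)/(\ell-1)$, independently of the secret. On that event $T$ holds at most one query, so the conditional law of $Y_T$ does not depend on the secret. Hence $\varepsilon\ge(\ell-t)/(\ell-1)$. Apply Theorem 1 with $K=1$. ∎

If failures are forbidden and all servers may collude, overlap costs communication. We consider one-round PIR on an $N$-bit database. The views are the queries, and each answer is a deterministic function of the database and the query, with length determined by the query.

**Theorem 3 (Stake versus communication).** *Let $t=\ell=k\ge2$, and consider perfectly correct, perfectly 1-private PIR schemes of this form.*

1. *If a scheme has a sound $K$-deterrent mechanism with stake $D$, its expected download is at least $NV/(V+4KD)$ bits, for every index.*
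2. *Let $D\ge112V$ and let $K\ge1$ be an integer. Any scheme with communication $c_0$ can be converted into one that has such a mechanism and expected communication at most $c_0+k+8NV/(KD)$.*

*Proof.* (1) Inequality (4), which is trivial for $\varepsilon=1$, gives $\varepsilon\ge V/(V+4KD)$. Call a query tuple $y$ *universal* if $W(y\mid x)>0$ for all $x$. Definition 1 with $T=[k]$ gives $\sum_y\min_xW(y\mid x)\ge\varepsilon$. Thus, for every index, the tuple is universal with probability at least $\varepsilon$.

By perfect correctness, the answers to a universal tuple determine every bit of the database. They therefore have total length at least $N$.

(2) Put $\alpha=8V/(KD)$. With probability $1-\alpha$, the client runs the original scheme. Otherwise it asks one uniformly random server for the entire database, and sends the others their queries for a fixed dummy index. One extra bit per server distinguishes the two kinds of request. The new scheme is perfectly correct and 1-private, and has the stated communication.

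The second branch does not depend on the index. Given a request for the entire database, this branch has probability one. Given any ordinary query, it has probability $\alpha(1-1/k)/(1-\alpha/k)\ge\alpha/2$. Hence $\varepsilon\ge\alpha/2$, and Theorem 1 gives stake at most $56V+D/2\le D$. ∎

Dvir and Gopi [8] give a perfectly correct, perfectly private one-round two-server scheme with $c_0=N^{o(1)}$. For two servers, the bounds therefore match up to a constant factor and this additive term.

### 5.2. Discussion

**The referee.** Only the flags depend on $(X,Y)$, and the client can draw them. No new party has to be given the secret. We do assume that the referee follows its rule and keeps the noise, reports and payments hidden. We give no implementation on a public ledger.

**Choosing $K$.** A large $K$ lowers the stake but relies on servers responding to small incentives. Escalation also makes the silent equilibrium fragile, since a server gains from filing whenever it expects others to file.

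The version with $K=1$ and $\lambda_e=0$ has no such race: a non-colluding server's report never affects its own expected payment. A filing fee $c>0$ then makes silence strictly dominant for that server. The fee lowers each $\Gamma_i$ by at most $c$, so it adds at most $tc$ to the right side of (2).

**Costs to honest servers.** Every server, queried or not, bears a fair lottery of $\pm\lambda_p/2$ when all are silent. Anyone can raise the alarm, and Lemma 2 uses this to handle outside insurers. A malicious party can therefore impose an expected loss of $\lambda_p/2$ on every silent server. We do not protect against this.

**Scope.** Deterrence means that no cartel profits in equilibrium. It does not exclude equilibria in which a cartel leaks information and loses money. Nothing is promised after the deadline, when servers may pool both their views and their receipts. The model also excludes value realized by an outside buyer, or by a mediator that acts on the secret itself.

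## 6. Related work

**Deterring collusion against privacy.** The problem, including the requirement to tolerate arbitrary prior knowledge, comes from Gong et al. [11]. They also treat repeated service and malicious parties, which we do not. Gong, Kate, Maji and Nguyen [12] develop mechanisms for verifiable secret sharing and study access structures that protect non-colluders. Traceable secret sharing [13] identifies servers that contributed to a reconstruction device. Lin et al. [16] compute deterrent penalties when a leak is public and has lasting value.

Secret sharing with snitching [9] covers partial information obtained through secure computation, and its strong version [3] also allows smart contracts. Both work in the model of individual cryptography, where some tasks are infeasible to distribute. We need no such assumption. In exchange, our evidence is a favorable bet rather than a proof of guilt.

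**Side contracts.** Dong et al. [7] use contracts to induce betrayal in outsourced computation. Kelkar et al. [15] let colluders contractually penalize whistleblowers. They prove that unconditional security is impossible in their model, and give a protocol against bounded collusion deposits. Theorem 1 places no bound on deposits, but is proved in a different model. It relies on penalties that also occur when nobody reports, and on payments that contracts cannot observe.

**Origins of the techniques.** The relation between Doeblin coefficients and erasures is classical; see [17]. Fake collusion requests were proposed by Wang et al. [21]. Paying for agreement in excess of an independent baseline is familiar from peer prediction [5].

Chassang and Padró i Miquel [4] protect whistleblowers by garbling reports, and Richter and Kusner [20] do so with noisy counts. Lemma 2 adapts the argument that deterring unattributable deviations requires destroying value [14], [18], [19]. The escalation bonus is in the spirit of the unraveling arguments in [1], [2]. Blank rounds have also been used in rational secret sharing [10], to encourage reconstruction.

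To our knowledge, the characterization by overlap, the attack in Theorem 2 and the matching bounds on the stake are new.

## 7. Concluding remarks and future directions

For a single query in our model, one coefficient of the protocol decides whether payments can replace the non-collusion assumption. The same coefficient fixes the stake up to a constant factor, in the range of Corollary 1. It can be made positive through rare failures, spare servers or extra communication.

**Future directions.** Repeated queries with correlated secrets form one larger protocol, whose overlap may be much smaller. The optimal stake when settlement occurs between queries remains open. It would also be useful to extend the characterization to computational privacy, and to determine whether resistance to unbounded side contracts must expose honest servers to malicious alarms.
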